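# WHEN CAN MULTIPLE BREAKS BE ESTIMATED ONE AT A TIME?

Claude

*Autonomous unpublished manuscript*

A least-squares fit with a single break is known to locate one of several mean shifts to within $O_p(1)$ observations. This paper determines which linear regressions share that property. The answer is an inequality that involves only the second moments of the regressors as a function of time. If it holds, the estimator is $T$-consistent for a true break, whatever the number, dates, and sizes of the breaks. No break needs to dominate, and the errors need little more than a strong law of large numbers. If it fails, there is a model with two breaks in which the estimator is not even consistent. We solve the inequality, with sharp constants, for several classes of regressors. The positive result extends to shrinking shifts and to any underspecified number of fitted breaks. When the inequality fails, $2m-1$ sequential steps followed by selection and repartition still recover all $m$ breaks at rate $T$.

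## 1. INTRODUCTION

Sequential estimation, also called binary segmentation, fits one break to a sample that may contain many, splits the sample there, and repeats. Its justification is that the misspecified fit lands on a true break. Bai (1997) proved that it does so at rate $T$ for mean shifts in a linear process, and remarked that the theory extends to regression models. This paper finds the exact extent to which it does.

Most of the existing theory concerns mean shifts. Consistency goes back to Vostrikova (1981) and Venkatraman (1992). The latter showed, without assuming a dominating break, that the noiseless criterion is optimized at a true break. Fryzlewicz (2014), Rice and Zhang (2022), and Cai and Zhou (2026) allow a growing number of shifts, with Gaussian, functional, and nonstationary errors, respectively; see also Horváth and Rice (2024). The regression versions known to us, such as Chong (1995) and Bai, Chen, Chong, and Wang (2008), take the second moments of the regressors to be constant, at least within regimes. In the other direction, Yang (2017) and Baranowski, Chen, and Fryzlewicz (2019) showed that the method can fail for breaks in a linear trend. Li (2026) gives a six-observation design in which a related scan criterion misses the break.

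These results leave open the case of regressors whose means, variances, or correlations change over time. To our knowledge, no condition separating success from failure has been available.

Our main result, Proposition 4, is a necessary and sufficient condition. We attach an index $\rho$ to each triple of dates, computed from the second moments of the regressors. The one-break estimator is $T$-consistent for every configuration of breaks if and only if $\rho<1$ for all triples. It follows that consistency in all two-break models already implies $T$ consistency with any number of breaks. The condition can be checked. For example, with an intercept and one trend-stationary regressor, it holds exactly when the regressor drifts by at most $2(6+2\sqrt{21})^{1/2}\approx7.79$ standard deviations over the sample. When it fails, the estimator can converge at rate $T$ to a date at which no coefficient changes.

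The rate theorem is also stronger than that of Bai (1997) in the mean-shift model. It treats one regime at a time and allows the responses outside that regime to be arbitrary. For independent and identically distributed (i.i.d.) errors it needs only a finite mean, which we show to be necessary.

Several ingredients are borrowed. The idea of studying the shape of the criterion between breaks is due to Venkatraman (1992), and its piecewise quasi-convexity is exploited by Kovács et al. (2020). The use of maximal inequalities anchored at a break date, and the repartition step, follow Bai (1997). The rule of adding one break per round is that of Bai and Perron (1998). For slope changes, Fryzlewicz (2026) observed that a false split can still separate true breaks and be discarded later. Proposition 9 uses the same idea.

Section 2 gives the model and assumptions. Section 3 introduces $\rho$ and proves $T$ consistency, and Section 4 proves the converse. Section 5 evaluates the condition. Small shifts are treated in Section 6 and fits with several breaks in Section 7. Section 8 concludes. Proofs not given in the text are in the Appendix.

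## 2. THE MODEL

Consider
$$y_t=x_t'\beta_j+e_t,\qquad k_{j-1}^0<t\le k_j^0,\quad j=1,\dots,m+1,\tag{1}$$
where $x_t\in\mathbb R^p$, $k_0^0=0$, and $k_{m+1}^0=T$. The variables may form a triangular array. For $0\le i\le k\le T$, put
$$Q_T(i,k)=\sum_{t=i+1}^kx_tx_t',\qquad N_T(i,k)=\sum_{t=i+1}^kx_te_t,\qquad \mathrm{SSR}(i,k)=\min_b\sum_{t=i+1}^k(y_t-x_t'b)^2.$$
The one-break estimator $\hat k$ is any minimizer over $1\le k\le T-1$ of
$$S_T(k)=\mathrm{SSR}(0,k)+\mathrm{SSR}(k,T).$$
No trimming is used. The *gain* is $G_T=\mathrm{SSR}(0,T)-S_T(\hat k)$. Let $d(k)=\min_{1\le j\le m}|k-k_j^0|$. We call $\hat k$ consistent if $d(\hat k)=o_p(T)$, and $T$-consistent if $d(\hat k)=O_p(1)$.

We write $|\cdot|$ for the Euclidean or operator norm. Matrix inequalities are in the positive semidefinite sense. The positive constants $c$ and $C$ may change from line to line.

For an array $\xi_t$, a fraction $\tau\in[0,1]$, and $L\ge1$, define
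$$\Delta_T(\xi;\tau,L)=\max\Big\{\frac1{k-i}\Big|\sum_{t=i+1}^k\xi_t\Big|:\ k-i\ge L,\ [T\tau]\in\{i,k\}\Big\},$$
an empty maximum being zero. This is the largest average over long windows that begin or end at $[T\tau]$. We say that $\xi_t$ *obeys the strong law* if, for every $\tau$ and every $\epsilon>0$,
$$\lim_{L\to\infty}\limsup_{T\to\infty}\Pr(\Delta_T(\xi;\tau,L)\ge\epsilon)=0.$$

**Assumption A1.** There is a nonrandom symmetric matrix function $M$ on $[0,1]$, called the *design*, that is continuous apart from finitely many jumps and satisfies $2c_0I\le M\le C_0I/2$ for some $c_0,C_0>0$. With $Q(s,r)=\int_s^rM$, the array $x_tx_t'-TQ((t-1)/T,t/T)$ obeys the strong law.

**Assumption A2.** The array $x_te_t$ obeys the strong law, and $e_t=O_p(1)$ uniformly in $t$ and $T$.

**Assumption A3.** The number $m\ge1$ is fixed, $k_j^0=[T\tau_j^0]$ with $0<\tau_1^0<\dots<\tau_m^0<1$, and the $\beta_j$ are fixed with $\beta_j\ne\beta_{j+1}$.

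For example, let $(z_t,e_t)$ be stationary and ergodic, with $Ez_tz_t'=I$, $E|z_te_t|<\infty$, and $Ez_te_t=0$. Let $x_t=H(t/T)z_t$, where $H$ is piecewise continuous, has bounded variation, and has a bounded inverse. The ergodic theorem, applied forward and backward, and summation by parts give A1 and A2 with $M=HH'$. The model of Bai (1997), in which $x_t=1$, is also covered; see Section 6.

## 3. CONSISTENCY AND RATE OF CONVERGENCE

For $0<\tau<1$, let $P(\tau)=Q(0,\tau)^{-1}$ and $R(\tau)=Q(\tau,1)^{-1}$. Their derivatives are $-PMP$ and $RMR$, so $P$ is strictly decreasing and $R$ is strictly increasing. Within a regime, the limiting objective function is a constant minus
$$g(\tau)=u'P(\tau)u+w'R(\tau)w,\tag{2}$$
where the vectors $u$ and $w$ summarize the earlier and later regimes. The question is whether $g$ can have an interior maximum. For $0<s<\tau<r<1$, define
$$\rho(s,\tau,r)=\max_{u\ne0}\frac{u'\{P(\tau)-P(r)\}u}{u'\{P(s)-P(\tau)\}u}\ \cdot\ \max_{w\ne0}\frac{w'\{R(\tau)-R(s)\}w}{w'\{R(r)-R(\tau)\}w},\tag{3}$$
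and let $\rho^*(s,r)=\sup_{s<\tau<r}\rho(s,\tau,r)$.

We call the design *regular on an interval* $J\subset(0,1)$ if $\rho(s,\tau,r)<1$ for all $s<\tau<r$ in $J$. It is *regular* if this holds for $J=(0,1)$. A fixed nonsingular linear transformation of the regressors leaves $\rho$ unchanged. For constant $M$,
$$\rho(s,\tau,r)=\frac{s(1-r)}{r(1-s)}<1.\tag{4}$$

It is convenient to introduce four quadratic forms:
$$a_1=\frac{u'\{P(s)-P(\tau)\}u}{\tau-s},\qquad a_2=\frac{u'\{P(\tau)-P(r)\}u}{r-\tau},$$
$$b_1=\frac{w'\{R(\tau)-R(s)\}w}{\tau-s},\qquad b_2=\frac{w'\{R(r)-R(\tau)\}w}{r-\tau}.$$
Then
$$\rho=\max_{u,w\ne0}\frac{a_2b_1}{a_1b_2},\qquad \frac{g(s)-g(\tau)}{\tau-s}=a_1-b_1,\qquad \frac{g(r)-g(\tau)}{r-\tau}=b_2-a_2.\tag{5}$$
The matrices of these forms are averages of $PMP$ or $RMR$ over $[s,\tau]$ or $[\tau,r]$. For fixed $s$ and $r$, they therefore extend continuously to $\tau=s$ and $\tau=r$, and their eigenvalues are bounded below by some $\lambda>0$.

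**LEMMA 1.** *We have $\rho(s,\tau,r)\ge1$ if and only if $g(\tau)\ge\max\{g(s),g(r)\}$ for some $(u,w)\ne0$. The same equivalence holds with both inequalities strict. In either case, $u$ and $w$ are both nonzero.*

The next lemma explains why consistency for all coefficients brings rate $T$ with it.

**LEMMA 2.** *If the design is regular on $[s,r]$, then $\rho^*(s,r)<1$.*

**Proof.** The function $\rho(s,\cdot,r)$ extends continuously to $[s,r]$, so only the endpoints need attention. Suppose its value at $s$ is at least one. Choose $u$ and $w$ attaining this value, and rescale $w$ so that $b_1=a_1$. Then $a_2\ge b_2$. By (5), $g$ has right derivative zero at $s$, and $g(r)\le g(s)$.

Fix $\tau_0\in(s,r)$. Regularity and Lemma 1 give $g(\tau_0)<g(s)$. Now replace $w$ by $(1+\epsilon)w$. For small $\epsilon>0$, the new function still satisfies $g(\tau_0)<g(s)$, but its right derivative at $s$ is positive. Hence $g(\tau)>g(s)>g(\tau_0)$ for some $\tau\in(s,\tau_0)$, which contradicts regularity. The endpoint $r$ is symmetric. ■

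**LEMMA 3.** *If $\rho^*(s,r)<1$, there is a $c_1>0$ such that, for all $\tau\in(s,r)$ and all $u,w$,*
$$\max\Big\{\frac{g(s)-g(\tau)}{\tau-s},\ \frac{g(r)-g(\tau)}{r-\tau}\Big\}\ge c_1(|u|^2+|w|^2).$$

Because this bound is uniform in $(u,w)$, nothing needs to be known about the responses outside the regime. To state this precisely, fix $0<s<r<1$ and put $k_s=[Ts]$ and $k_r=[Tr]$. For $v>0$, call an integer $k\in(k_s,k_r)$ *$v$-attainable* if there are a vector $\beta$ and numbers $y_1,\dots,y_T$ such that
$$y_t=x_t'\beta+e_t\quad(k_s<t\le k_r),$$
$$S_T(k)\le\min\{S_T(k_s),S_T(k_r)\},\qquad \mathrm{SSR}(0,T)-S_T(k)\ge Tv^2.\tag{6}$$
The responses outside $(k_s,k_r]$ may contain any number of breaks or outliers. They may even be chosen after the errors are seen. Let $D_T(v)$ be the largest value of $\min(k-k_s,k_r-k)$ over $v$-attainable $k$, or zero if there is none.

**PROPOSITION 1.** *Under Assumptions* A1 *and* A2, *if $\rho^*(s,r)<1$, then $D_T(v)=O_p(1)$ for every $v>0$.*

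**Proof.** Constants in this proof depend only on $M$, $s$, and $r$. Let $\xi_t$ be the array in A1. Let $\Omega_T$ be the event that $\Delta_T(\xi;\sigma,L_0)\le\epsilon$ for $\sigma=0,s,r,1$. Here $\epsilon$ is a small constant chosen below. By taking $L_0\ge2$ large, we can then make $\liminf_T\Pr(\Omega_T)$ arbitrarily close to one.

Work on $\Omega_T$ with $T$ large. For $k_s\le l\le k_r$, the matrices
$$P_T(l)=TQ_T(0,l)^{-1},\qquad R_T(l)=TQ_T(l,T)^{-1}$$
are bounded and lie within $C\epsilon$ of $P(l/T)$ and $R(l/T)$.

Let $k$ be $v$-attainable, with $\min(k-k_s,k_r-k)\ge L\ge L_0$. Subtracting $x_t'\beta$ from every $y_t$ changes no sum of squared residuals, so take $\beta=0$. Set
$$u=\frac1T\sum_{t\le k}x_ty_t,\qquad w=\frac1T\sum_{t>k}x_ty_t,\qquad z^2=|u|^2+|w|^2,$$
and $g_T(l)=u'P_T(l)u+w'R_T(l)w$. Then $S_T(k)=\sum y_t^2-Tg_T(k)$. Since $\mathrm{SSR}(0,T)\le\sum y_t^2$, condition (6) gives
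$$v^2\le g_T(k)\le Cz^2.\tag{7}$$

For $l\in\{k_s,k_r\}$, let $N_l$ be the sum of $x_te_t$ between $l$ and $k$. Moving the split from $k$ to $l$ adds $\pm N_l/T$ to $u$ and $\mp N_l/T$ to $w$. Expanding, and dropping the nonnegative terms quadratic in $N_l$, we obtain
$$\sum y_t^2-S_T(l)\ge Tg_T(l)-Cz|N_l|.$$
By (6), therefore,
$$g_T(l)-g_T(k)\le Cz|N_l|/T,\qquad l=k_s,k_r.\tag{8}$$

For a lower bound, use the identity
$$P_T(k_s)-P_T(k)=P_T(k_s)\{T^{-1}Q_T(k_s,k)\}P_T(k).$$
Comparison with the same identity for $P$ shows that this matrix is within $C\epsilon(k-k_s)/T$ of $P(k_s/T)-P(k/T)$. Replacing $k_s/T$ by $s$ costs at most $C/T\le C(k-k_s)/(L_0T)$. The same reasoning applies to $R_T$ and to $k_r$. Thus $g_T(l)-g_T(k)$ differs from $g(s)-g(k/T)$ or $g(r)-g(k/T)$, respectively, by at most
$$C(\epsilon+L_0^{-1})z^2|l-k|/T.$$
Choose $\epsilon$ and $L_0$ so that $C(\epsilon+L_0^{-1})\le c_1/4$. We have $k/T-s\ge(k-k_s)/(2T)$ and $r-k/T\ge(k_r-k)/T$. Lemma 3 therefore gives, for at least one of the two values of $l$,
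$$g_T(l)-g_T(k)\ge(c_1/4)z^2|l-k|/T.$$
Together with (7) and (8), this yields $|N_l|/|l-k|\ge c_2v$ for a constant $c_2>0$. Hence, for all $L\ge L_0$ and $v>0$,
$$\Omega_T\cap\{D_T(v)\ge L\}\subset\bigcup_{\sigma\in\{s,r\}}\{\Delta_T(xe;\sigma,L)\ge c_2v\}.\tag{9}$$
By A2, the right-hand side has small probability when $L$ is large. ■

To apply this result to model (1), we need a lower bound for the gain.

**LEMMA 4.** *Under Assumptions* A1–A3, *there is a $c>0$ such that $\Pr(G_T\ge cT)\to1$.*

**PROPOSITION 2.** *Under Assumptions* A1–A3, *suppose that*
$$\rho^*(\tau_j^0,\tau_{j+1}^0)<1,\qquad j=1,\dots,m-1.\tag{10}$$
*Then $d(\hat k)=O_p(1)$. In particular, $\hat k$ is $T$-consistent if the design is regular on each interval $[\tau_j^0,\tau_{j+1}^0]$.*

Condition (10) does not involve the coefficients. Any number of breaks may tie for the minimum of the limiting criterion. No regularity is required on the first or last regime.

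## 4. THE CASE OF $\rho\ge1$

When $\rho$ exceeds one, two breaks suffice to mislead the estimator.

**PROPOSITION 3.** *Under Assumptions* A1 *and* A2, *suppose that $\rho(s,\tau,r)>1$. Choose $u,w$ with $g(\tau)>\max\{g(s),g(r)\}$, and consider the model with*
$$\tau_1^0=s,\quad\tau_2^0=r,\qquad\beta_1=P(s)u,\quad\beta_2=0,\quad\beta_3=R(r)w.\tag{11}$$
*The distance from $\hat k/T$ to the set of maximizers of $g$ on $[s,r]$ tends to zero in probability. That set is a compact subset of $(s,r)$, so $\hat k$ is inconsistent.*

**Proof.** Such $u$ and $w$ exist and are nonzero by Lemma 1, so both breaks are genuine. Uniformly in $k_1^0\le k\le k_2^0$, Lemma 5(a) in the Appendix gives
$$T^{-1}\sum_{t\le k}x_ty_t=u+o_p(1),\qquad T^{-1}\sum_{t>k}x_ty_t=w+o_p(1).$$
Hence $S_T(k)=\sum y_t^2-Tg(k/T)+o_p(T)$ uniformly on this range. For $k<k_1^0$,
$$S_T(k)\ge\mathrm{SSR}(0,k)+\mathrm{SSR}(k,k_1^0)+\mathrm{SSR}(k_1^0,T).$$
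By Lemma 5(b), the first two terms add to $\sum_{t\le k_1^0}e_t^2-o_p(T)$, uniformly in $k$. Thus $S_T(k)\ge S_T(k_1^0)-o_p(T)$. The range $k>k_2^0$ is symmetric. The conclusion follows because $g$ is continuous and its maximum exceeds both $g(s)$ and $g(r)$. ■

Adding the boundary case $\rho=1$ gives the main result.

**PROPOSITION 4.** *For a design $M$ as in Assumption* A1, *the following statements are equivalent.*

(i) *$\rho(s,\tau,r)<1$ for all $0<s<\tau<r<1$.*

(ii) *The estimator $\hat k$ is $T$-consistent in every model that satisfies* A1–A3 *with design $M$.*

(iii) *The estimator $\hat k$ is consistent in every such model with $m=2$.*

The moment requirement cannot be lowered either.

**PROPOSITION 5.** *Let $x_t=1$, let the $e_t$ be i.i.d. with a fixed distribution, and let Assumption* A3 *hold. If $E|e_t|<\infty$, then $d(\hat k)=O_p(1)$. If $E|e_t|=\infty$, then $d(\hat k)\to\infty$ in probability.*

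## 5. VERIFYING THE CONDITION

At a point where $M$ has derivative $\dot M$, define
$$\Lambda(\tau)=\max_{\alpha\ne0}\frac{\alpha'(\dot M-2MPM)\alpha}{\alpha'M\alpha}+\max_{\gamma\ne0}\frac{\gamma'(-\dot M-2MRM)\gamma}{\gamma'M\gamma}.$$

**PROPOSITION 6.** *Let $M$ be a design and $J\subset(0,1)$ an interval.*

(a) *If $M(\tau)=h(\tau)M_0$ on $J$ for a scalar function $h$, then $M$ is regular on $J$, whatever its values elsewhere.*

(b) *If $M(\tau-)$ and $M(\tau+)$ are not proportional, then $\rho(\tau-\epsilon,\tau,\tau+\epsilon)>1$ for small $\epsilon>0$.*

(c) *Let $M$ be continuous and piecewise continuously differentiable on $J$. If $\Lambda<0$ at all but finitely many points of $J$, then $M$ is regular on $J$. If $\Lambda>0$ at an interior point where $\dot M$ is continuous, then $\rho>1$ for some triple in $J$.*

By (a), every design with a single regressor is regular. Part (a) also gives (10) when the second moments change only at the true breaks. Part (b) shows that a change elsewhere can be harmful, as in the following example.

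**Example.** Let $x_t=(1,\sigma_tz_t)'$, where $\sigma_t=2$ for $t\le T/2$ and $\sigma_t=1$ afterward. Let all $z_t$ and $e_t$ be independent standard normal variables. Put breaks at $0.4$ and $0.6$, with $\beta_1=(1,0)'$, $\beta_2=0$, and $\beta_3=(0,0.8)'$. This is model (11) with
$$g(\tau)=\frac{0.16}{\tau}+\frac{0.1024}{q(\tau)},\qquad q(\tau)=\max(2.5-4\tau,\ 1-\tau).$$
The values of $g$ at $0.4$, $0.5$, and $0.6$ are approximately $0.5138$, $0.5248$, and $0.5227$. Since $g$ is strictly convex on each side of $0.5$, Proposition 3 gives $\hat k/T\to0.5$ in probability. Lemma 4 and Proposition 1, applied to $[0.4,0.5]$ and $[0.5,0.6]$, then give
$$\hat k-[T/2]=O_p(1).$$
The estimator is $T$-consistent for a date at which only the variance of a regressor changes.

Gradual change is tolerated up to an exact limit.

**COROLLARY 1.** *Let $M$ be continuous and piecewise continuously differentiable on $[0,1]$, with $-KM\le\dot M\le KM$. If $K\le\log9$, then $M$ is regular. For each $K>\log9$, some such design has $\rho>1$.*

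**COROLLARY 2.** *Let $x_t=(1,\ bt/T+z_t)'$, where $z_t$ is stationary and ergodic with mean zero and variance one. The design is regular if*
$$|b|\le2(6+2\sqrt{21})^{1/2}.$$
*Otherwise, $\rho>1$ for some triple.*

**Remark.** Deterministic trends have a singular $M$ and fall outside A1, but the negative result still applies. Lemma 1 and Proposition 3 use only positive definiteness of $Q(s,r)$ for $s<r$ and the conclusions of Lemma 5(a) and (b). Suppose that $M$ is continuous and that $M(\tau)$ is singular but nonzero. Choose $u\neq0$ and $w$ with $MPu=0$ and $MRw\ne0$ at $\tau$. As $s\uparrow\tau$, $a_1$ tends to zero, while $a_2$, $b_1$, and $b_2$ have positive limits. Thus $\rho(s,\tau,r)\to\infty$. This covers every polynomial trend of degree at least one.

## 6. SMALL SHIFTS

For shrinking shifts we use a quantitative form of the strong law.

**Assumption B1.** There is a $K_0$ such that $\Pr(\Delta_T(xe;\tau,L)\ge\epsilon)\le K_0/(L\epsilon^2)$ for all $T$, $\tau$, $L\ge1$, and $\epsilon>0$.

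**Assumption B2.** The break dates are as in A3. The coefficients may depend on $T$, the sequence $v_T=\max_j|\beta_{j+1}-\beta_j|$ is bounded, and $Tv_T^2/\log T\to\infty$.

Assumption B1 is a Hájek–Rényi inequality. Summing over dyadic blocks shows that it holds whenever $E\max_{k\le n}|N_T(i,i+k)|^2\le Cn$ for all $i$ and $n$. By the inequalities of Doob and Minkowski, this is true for the linear processes of Bai (1997). These processes therefore satisfy both B1 and A2.

**PROPOSITION 7.** *Let Assumptions* A1, A2, *and* B1 *hold.*

(a) *If $\rho^*(s,r)<1$, then $D_T(v_T)=O_p(v_T^{-2})$ for every bounded positive sequence $v_T$.*

(b) *Under* B2 *and* (10), *$d(\hat k)=O_p(v_T^{-2})$.*

The shifts may vanish at different speeds, and the largest one determines the bound. Proposition 7 of Bai (1997) requires a common speed, a dominating break, and polynomial growth of $Tv_T^2$.

## 7. MORE THAN ONE FITTED BREAK

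For a set $\mathcal K$ of dates, let $S_T(\mathcal K)$ be the sum of SSR over the segments that $\mathcal K$ defines. A *best addition* to $\mathcal K$ is a date $k\notin\mathcal K$ that minimizes $S_T(\mathcal K\cup\{k\})$. The sequential estimator starts from the empty set and makes one best addition per step. The simultaneous $l$-break estimator minimizes $S_T(\mathcal K)$ over sets of $l$ dates.

Two fitted breaks can isolate a single observation, so we now limit the size of outliers.

**Assumption A4.** The variables $e_t^2$ are uniformly integrable.

This also follows from the assumptions of Bai (1997).

**PROPOSITION 8.** *Let Assumptions* A1–A4 *and* (10) *hold, and let $l\le m$. The first $l$ sequential estimates lie within $O_p(1)$ of $l$ distinct true break dates. The same is true of the simultaneous $l$-break estimator.*

Without (10), the first $m$ steps may include false breaks. In the limit, however, each false split separates two true breaks, so at most $m-1$ steps are wasted. This leads to the following procedure.

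1. Take $2m-1$ sequential steps.
2. Among these dates, keep the subset $\tilde k_1<\dots<\tilde k_m$ with the smallest $S_T$. Set $\tilde k_0=0$ and $\tilde k_{m+1}=T$.
3. Let $k_j^*$ be the one-break estimator for the subsample $(\tilde k_{j-1},\tilde k_{j+1}]$.

The procedure requires $O(mT)$ least-squares regressions.

**PROPOSITION 9.** *Under Assumptions* A1–A4, *whether or not the design is regular,*
$$k_j^*-k_j^0=O_p(1),\qquad j=1,\dots,m.$$

In the example of Section 5, all $2m-1=3$ steps are needed.

## 8. SUMMARY

The inequality $\rho<1$ is necessary and sufficient for a one-break regression to locate a true break in every configuration. When it holds, the rate is automatically $T$, and the conclusion carries over to later steps and to underspecified simultaneous fits. When it fails, extra steps and repartition restore the rate.

The results have some limits. All coefficients are refitted in each segment, so partial structural change is not covered. Proposition 1 permits arbitrarily many breaks elsewhere in the sample, but it concerns a regime whose length is proportional to $T$. Proposition 9 takes $m$ as known. Limiting distributions are not derived.

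## APPENDIX: PROOFS

**Proof of Lemma 1.** By (5), $g(\tau)\ge\max\{g(s),g(r)\}$ means that $b_1\ge a_1$ and $a_2\ge b_2$. If one of $u,w$ is nonzero, these inequalities force the other to be nonzero. Multiplying them gives $\rho\ge1$. Conversely, if $\rho\ge1$, take $u,w$ attaining it, and multiply $w$ by a number whose square lies in $[a_1/b_1,\ a_2/b_2]$. Both inequalities then hold. The strict version is proved in the same way. ■

**Proof of Lemma 3.** Let $\theta=\rho^*(s,r)^{1/2}<1$. Since $a_2b_1\le\theta^2a_1b_2$, either $b_1\le\theta a_1$ or $a_2\le\theta b_2$. In the first case,
$$a_1-b_1\ge(1-\theta)(a_1+b_1)/2\ge(1-\theta)\lambda(|u|^2+|w|^2)/2.$$
In the second case, the same bound holds for $b_2-a_2$. ■

We need two auxiliary results. Define the explained sum of squares of the errors,
$$W_T(i,k)=\max_b\{2b'N_T(i,k)-b'Q_T(i,k)b\}\le\sum_{t=i+1}^ke_t^2.\tag{A.1}$$
Within a regime, $\mathrm{SSR}(i,k)=\sum_{t=i+1}^ke_t^2-W_T(i,k)$. Also, for fixed $\tau$, Assumption A1 implies that
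$$c_0(k-i)I\le Q_T(i,k)\le C_0(k-i)I\quad\text{whenever }k-i\ge L,\ [T\tau]\in\{i,k\},\tag{A.2}$$
with probability arbitrarily close to one when $L$, and then $T$, are large.

**LEMMA 5.** *Under Assumptions* A1 *and* A2, *the following hold.*

(a) *Uniformly in $i\le k$, $T^{-1}Q_T(i,k)=Q(i/T,k/T)+o_p(1)$ and $N_T(i,k)=o_p(T)$.*

(b) *For each $\tau$, $\max\{W_T(i,k):[T\tau]\in\{i,k\}\}=o_p(T)$. Under* B1, *this maximum is $O_p(\log T)$.*

**Proof.** For (a), it suffices to treat $i=0$ and take differences. The strong laws at $\tau=0$ handle $k\ge L$. For $k<L$, use $Q_T(0,k)\le Q_T(0,L)$ and
$$|N_T(0,k)|^2\le\operatorname{tr}Q_T(0,L)\sum_{t\le L}e_t^2,$$
together with (A.2) and tightness of the errors.

For (b), windows shorter than $L$ contribute $O_p(1)$ by (A.1). For the other windows, (A.2) gives
$$W_T(i,k)\le\frac{|N_T(i,k)|^2}{c_0(k-i)}\le\frac T{c_0}\Delta_T(xe;\tau,L)^2.$$
This proves the first claim. Under B1, the probability that $|N_T(i,k)|^2/(k-i)\ge a$ for some such window with $2^h\le k-i<2^{h+1}$ is at most $2K_0/a$. Summing over $0\le h\le\log_2T$ proves the second. ■

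**LEMMA 6.** *Let $k$ be the one-break estimator on $(i,n]$, with fitted coefficients $\hat\alpha$ on the left and $\hat\gamma$ on the right. Suppose that $k<l<n$, that $y_t=x_t'\beta+e_t$ on $(k,l]$, and that*
$$c_0(l-k)I\le Q_T(k,l)\le C_0(l-k)I,\qquad|\hat\alpha-\beta|^2\le\frac{c_0}{2C_0}|\hat\gamma-\beta|^2.$$
*Then $|N_T(k,l)|/(l-k)\ge c_0|\hat\gamma-\beta|/8$. The mirror statement holds for $i<l<k$.*

**Proof.** Take $\beta=0$. Moving the split to $l$ while keeping the coefficients cannot lower the sum of squares. Hence
$$0\le\hat\alpha'Q_T(k,l)\hat\alpha-\hat\gamma'Q_T(k,l)\hat\gamma+2(\hat\gamma-\hat\alpha)'N_T(k,l)\le-\tfrac12c_0(l-k)|\hat\gamma|^2+4|\hat\gamma||N_T(k,l)|.\quad■$$

In the next two proofs, $v_T=\max_j|\beta_{j+1}-\beta_j|$. Under A3 it is a constant.

**Proof of Lemma 4.** We show that
$$\Pr(G_T\ge cTv_T^2)\to1,\tag{A.3}$$
both under A3 and under B1 and B2. Let $\tilde\beta$ be the full-sample least-squares coefficient, and put $F_k=\sum_{t\le k}x_t(y_t-x_t'\tilde\beta)$. Then $F_0=F_T=0$. Refitting on $(0,k]$ alone lowers the sum of squares by $F_k'Q_T(0,k)^{-1}F_k$. Thus, with probability tending to one, $|F_{k_j^0}|^2\le C_0TG_T$ for every $j$. Moreover,
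$$F_{k_j^0}-F_{k_{j-1}^0}=Q_T(k_{j-1}^0,k_j^0)(\beta_j-\tilde\beta)+N_T(k_{j-1}^0,k_j^0).$$
The last term is $o_p(T)$ under A2 and $O_p(T^{1/2})$ under B1, so it is $o_p(Tv_T)$ in both settings. Therefore
$$v_T\le2\max_j|\beta_j-\tilde\beta|\le C(G_T/T)^{1/2}+o_p(v_T),$$
which gives (A.3). ■

**Proof of Propositions 2 and 7.** For Proposition 7(a), take $v=v_T$ and $L=av_T^{-2}$ in (9). Since $v_T$ is bounded, $L\ge L_0$ when $a$ is large. By B1, the right-hand side of (9) has probability at most $2K_0/(ac_2^2)$.

We prove Propositions 2 and 7(b) together. By (A.3), with probability tending to one, a minimizer inside an interior regime is $c^{1/2}v_T$-attainable for that regime. Proposition 1 or 7(a) then gives the required bound. It remains to treat $\hat k<k_1^0$, the last regime being symmetric.

Take $\beta_1=0$, and let $\hat\alpha,\hat\gamma$ be the fitted coefficients. By Lemma 5(b),
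$$\hat\alpha'Q_T(0,\hat k)\hat\alpha=W_T(0,\hat k)=o_p(Tv_T^2).\tag{A.4}$$
Also,
$$G_T\le\sum y_t^2-S_T(\hat k)=W_T(0,\hat k)+\hat\gamma'Q_T(\hat k,T)\hat\gamma.$$
Hence $|\hat\gamma|\ge cv_T$ outside an event of vanishing probability.

Put $D=Q_T(\hat k,k_1^0)$. Compare the optimal fit with the split at $k_1^0$ that uses coefficients $(0,\hat\gamma)$. This gives
$$0\le W_T(0,\hat k)-\hat\gamma'D\hat\gamma+2\hat\gamma'N_T(\hat k,k_1^0).$$
Taking $b=\hat\gamma/2$ in (A.1), we deduce that
$$\tfrac12\hat\gamma'D\hat\gamma\le W_T(0,\hat k)+2W_T(\hat k,k_1^0)=o_p(Tv_T^2).$$
It follows that $\Pr(\hat k\le k_1^0/2)\to0$.

On the remaining range, (A.4) gives $\hat\alpha=o_p(v_T)$. If $k_1^0-\hat k\ge L$ and (A.2) holds at $\tau_1^0$, Lemma 6 therefore yields $\Delta_T(xe;\tau_1^0,L)\ge cv_T$. For fixed shifts, A2 makes this event improbable when $L$ is large. For small shifts, B1 does so when $L=av_T^{-2}$ with $a$ large.

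The last assertion of Proposition 2 follows from Lemma 2. ■

**Proof of Proposition 4.** Proposition 2 shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (i) fails.

Every design is realized by a Gaussian array. Take $x_t\sim N(0,TQ((t-1)/T,t/T))$ and $e_t\sim N(0,1)$, all independent. Assumptions A1 and A2 hold by the Hájek–Rényi inequality for independent variables. If $\rho>1$ for some triple, Proposition 3 applied to this array contradicts (iii).

Otherwise, $\rho\le1$ everywhere, with equality at some $(s,\tau,r)$. By Lemma 1, there are nonzero $u,w$ with $g(\tau)\ge\max\{g(s),g(r)\}$, and no triple gives strict inequality. Thus $g\le g(\tau)$ on $[s,r]$. If both $[s,\tau]$ and $[\tau,r]$ contained a point with a smaller value, these points would give a strict triple. So $g$ is constant on one of the two intervals. Rename that interval $[s,r]$.

Choose $s<s'<r'<r$, and let $\tau_*$ be the midpoint of $[s',r']$. For small $|\epsilon|$, define
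$$M_\epsilon=M+\epsilon\big(1_{(s',\tau_*]}-1_{(\tau_*,r']}\big)I.$$
Outside $(s',r')$, this perturbation leaves $P$ and $R$ unchanged. The coefficients (11) therefore do not depend on $\epsilon$, and the perturbed function $g_\epsilon$ equals $g$ there. With $h=\tau_*-s'$,
$$g_\epsilon(\tau_*)=u'\{Q(0,\tau_*)+\epsilon hI\}^{-1}u+w'\{Q(\tau_*,1)-\epsilon hI\}^{-1}w.$$
This is strictly convex in $\epsilon$, so it exceeds $g(\tau_*)$ for all small nonzero $\epsilon$ of a suitable sign. For such $\epsilon$, all maximizers of $g_\epsilon$ on $[s,r]$ lie in $(s',r')$.

Let $\delta=\min(s'-s,r-r')/2$. For the Gaussian array with design $M_\epsilon$, Proposition 3 gives $\Pr(d(\hat k)>\delta T)\to1$. Because $\delta$ does not depend on $\epsilon$, the same holds along a sequence $\epsilon_T$ that tends to zero slowly enough. The resulting array satisfies A1–A3 with design $M$, contradicting (iii). ■

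**Proof of Proposition 5.** If $E|e_t|<\infty$, absorb the mean into the coefficients. The strong law gives A2, and Proposition 2 applies by (4).

Now let $E|e_t|=\infty$. It suffices to show that $\Pr(\hat k=k)\to0$ when $k=k_j^0+h$, for fixed $j$ and $h$. Suppose that $\hat k=k$ and that the fitted means satisfy $\hat\alpha<\hat\gamma$. Move the split by $l$ places while keeping these means. Optimality shows that the average of the $l$ responses after $k$ is at least $(\hat\alpha+\hat\gamma)/2$. Likewise, the average of the $l$ responses ending at $k$ is at most this number. If $\hat\alpha>\hat\gamma$, the two sides are exchanged. If $\hat\alpha=\hat\gamma$, the gain is zero, all responses are equal, and the inequalities hold trivially.

Let $Z_l$ and $\tilde Z_l$ be the running means of two independent copies of the error sequence, and let $B=\max_j|\beta_j|$. For each fixed $n$, the preceding argument gives
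$$\limsup_T\Pr(\hat k=k)\le2\Pr\Big(\max_{l\le n}Z_l\le\min_{l\le n}\tilde Z_l+2B\Big).$$
As $n\to\infty$, the right-hand side has a limit no greater than
$$2\Pr(\sup_lZ_l<\infty)\Pr(\inf_lZ_l>-\infty).$$
Each of these probabilities is zero or one, by the zero–one law. If both were one, $Z_l$ would be almost surely bounded, and so would $e_l/l$. The second Borel–Cantelli lemma excludes this when $E|e_t|=\infty$. ■

**Proof of Proposition 6.** (a) By invariance, take $M_0=I$. Let $h_1=\int_s^\tau h$ and $h_2=\int_\tau^rh$. Diagonalizing $Q(0,s)$ shows that the first factor in (3) is the maximum, over its eigenvalues $q$, of
$$\frac{h_2}{h_1}\cdot\frac q{q+h_1+h_2}<\frac{h_2}{h_1}.$$
Similarly, the second factor is less than $h_1/h_2$.

(b) As $\epsilon\to0$, the index converges to
$$\max_{\alpha\neq0}\frac{\alpha'M(\tau+)\alpha}{\alpha'M(\tau-)\alpha}\cdot\max_{\gamma\neq0}\frac{\gamma'M(\tau-)\gamma}{\gamma'M(\tau+)\gamma}.$$
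This is the ratio of the extreme eigenvalues of $M(\tau-)^{-1}M(\tau+)$. It exceeds one unless the matrices are proportional.

(c) Let $u,w\ne0$, and put $\alpha=Pu$, $\gamma=Rw$, $f_1=\alpha'M\alpha$, and $f_2=\gamma'M\gamma$. Then $\dot g=f_2-f_1$. Since $\dot\alpha=-PM\alpha$ and $\dot\gamma=RM\gamma$,
$$\frac d{d\tau}\log\frac{f_1}{f_2}=\frac{\alpha'(\dot M-2MPM)\alpha}{\alpha'M\alpha}+\frac{\gamma'(-\dot M-2MRM)\gamma}{\gamma'M\gamma}\le\Lambda.$$
Under the first hypothesis, $f_1/f_2$ is strictly decreasing. Thus $\dot g$ has at most one zero and can change sign only from negative to positive. Hence $g(\tau)<\max\{g(s),g(r)\}$ for all triples in $J$, and Lemma 1 gives regularity.

Under the second hypothesis, choose $u,w$ so that equality holds at the point in question, and scale them so that $f_1=f_2$ there. Then $\dot g$ changes sign from positive to negative. The point is a strict local maximum, and Lemma 1 gives $\rho>1$. ■

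**Proof of Corollary 1.** For the first claim, we may take $K=\log9$. The derivative bound gives $M(\sigma)\le e^{K|\sigma-\tau|}M(\tau)$. Integrating and inverting yields
$$MPM\ge\frac K{e^{K\tau}-1}M,\qquad MRM\ge\frac K{e^{K(1-\tau)}-1}M.$$
By strict convexity of $x\mapsto(e^x-1)^{-1}$, for $\tau\ne1/2$,
$$\Lambda(\tau)\le2K\Big\{1-\frac1{e^{K\tau}-1}-\frac1{e^{K(1-\tau)}-1}\Big\}<2K\Big\{1-\frac2{e^{K/2}-1}\Big\}=0.$$
For $K>\log9$, take
$$M(\tau)=\operatorname{diag}\big(e^{K|\tau-1/2+\epsilon|},\ e^{K|\tau-1/2-\epsilon|}\big).$$
Using $\alpha=(1,0)'$ and $\gamma=(0,1)'$ gives a lower bound for $\Lambda(1/2)$. As $\epsilon\downarrow0$, this bound tends to $2K\{1-2/(e^{K/2}-1)\}>0$. Both claims now follow from Proposition 6(c). ■

**Proof of Corollary 2.** The case $b=0$ is (4), and by a change of sign we may take $b>0$. Fix $\tau$ and subtract $b\tau$ from the second regressor, which leaves $\Lambda$ unchanged. With $q=b\tau$, we then have
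$$M(\tau)=I,\qquad\dot M(\tau)=\begin{pmatrix}0&b\\b&0\end{pmatrix},\qquad Q(0,\tau)=\tau\begin{pmatrix}1&-q/2\\-q/2&1+q^2/3\end{pmatrix}.$$
Therefore
$$\dot M-2P=\frac1{\tau(1+q^2/12)}\begin{pmatrix}-2-2q^2/3&q^3/12\\q^3/12&-2\end{pmatrix}.$$
The largest eigenvalue is $b\phi(q)$, where, with $\omega=(16+q^2)^{1/2}$,
$$\phi(q)=\frac{q^2\omega-4q^2-24}{q(12+q^2)}=\frac{\omega^2-2\omega-20}{q(\omega+2)}=\frac q{\omega+4}-\frac{12}{q(\omega+2)}.$$
Reversing time gives $\Lambda(\tau)=b\{\phi(b\tau)+\phi(b(1-\tau))\}$.

The function $\phi$ is strictly concave. Indeed, $q/(\omega+4)$ has the decreasing derivative $4/\{\omega(\omega+4)\}$. For $f=q(\omega+2)$, we have $\dot f=\omega+2+q^2/\omega$ and $\ddot f\le3q/\omega$. Hence
$$2\dot f^2\ge8q^2(\omega+2)/\omega>f\ddot f,$$
so $1/f$ is convex.

It follows that $\Lambda$ has its unique maximum at $\tau=1/2$, with value $2b\phi(b/2)$. Finally, $\phi(q)\le0$ exactly when $\omega\le1+\sqrt{21}$, that is, when $q^2\le6+2\sqrt{21}$. Apply Proposition 6(c). ■

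For the last two propositions, let $\beta(\sigma)$ be the step function of true coefficients on $[0,1]$. Define
$$U(s,r)=\min_b\int_s^r\{\beta(\sigma)-b\}'M(\sigma)\{\beta(\sigma)-b\}\,d\sigma,$$
$$\Gamma(s,\tau,r)=U(s,r)-U(s,\tau)-U(\tau,r).$$
Both functions are continuous, including at coinciding arguments, because $0\le U(s,r)\le C(r-s)$. The limiting gain $\Gamma$ vanishes if $\tau\in\{s,r\}$ or if $(s,r)$ contains no break.

**LEMMA 7.** *Under Assumptions* A1–A4, *the following hold.*

(a) $\displaystyle\zeta_T=\max_{i\le n}\Big|\frac1T\Big\{\mathrm{SSR}(i,n)-\sum_{t=i+1}^ne_t^2\Big\}-U(i/T,n/T)\Big|=o_p(1)$.

(b) *If $(s,r)$ contains a break, then $\max_\tau\Gamma(s,\tau,r)>0$. Every maximizer lies in the closed interval between the first and last breaks in $(s,r)$.*

**Proof.** (a) For segments with $n-i\ge\delta T$, insert Lemma 5(a) into the formula
$$\mathrm{SSR}(i,n)=\sum y_t^2-\Big(\sum x_ty_t\Big)'Q_T(i,n)^{-1}\Big(\sum x_ty_t\Big).$$
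For shorter segments, use $U\le C\delta$ and
$$\mathrm{SSR}(i,n)\le2\sum_{t=i+1}^ne_t^2+C\operatorname{tr}Q_T(i,n),\qquad\frac1T\sum_{t=i+1}^ne_t^2\le\delta a^2+\frac1T\sum_{t=1}^Te_t^21\{|e_t|>a\}.$$
By A4 and Lemma 5(a), their contribution is small in probability if $a$ is large and then $\delta$ is small.

(b) If $\Gamma(s,\cdot,r)$ vanished identically, the minimizer $b$ for $(s,r)$ would also be the minimizer for every $(s,\tau)$. Then $\int_s^\tau M(\beta-b)=0$ for all $\tau$, so $\beta$ would be constant on $(s,r)$. Thus the maximum is positive.

Suppose a maximizer lies before the first break. Its left coefficient equals the true one. Its right coefficient is different, because the gain is positive. Moving the split to the first break while keeping both coefficients strictly lowers the loss, a contradiction. The other side is symmetric. ■

**Proof of Proposition 8.** For either estimator, each fitted date is a best addition to a set of fewer than $m$ dates. We treat all such sets $\mathcal K$ at once.

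Choose $\delta>0$ so that the intervals $[\tau_j^0-\delta,\tau_j^0+\delta]$ are disjoint and lie in $(0,1)$. At least one of them contains no point of $\mathcal K/T$, and so lies inside a single segment. By Lemma 7(b) and compactness, $\max_\tau\Gamma(s,\tau,r)$ is bounded away from zero over all segments containing one of these intervals.

By Lemma 7(a), with probability tending to one, every best addition $k$ therefore lowers the sum of squares by at least $cT$. Let $(i,n]$ be the segment that it splits. Uniform continuity of $\Gamma$ gives an $\eta>0$ such that, with probability tending to one,
$$k-i\ge\eta T,\qquad n-k\ge\eta T\tag{A.5}$$
for all these additions. The fitted dates are thus at least $\eta T$ apart. It remains to show that $d(k)=O_p(1)$ uniformly. Suppose that $k_{j-1}^0<k<k_j^0$, and let $\hat\alpha,\hat\gamma$ be the coefficients fitted on $(i,k]$ and $(k,n]$.

First, let $i<k_{j-1}^0$ and $n>k_j^0$, so that regime $j$ is interior. Replace $y_t$ by $x_t'\hat\alpha$ for $t\le i$ and by $x_t'\hat\gamma$ for $t>n$. For these artificial data,
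$$S_T(k)=\mathrm{SSR}(i,k)+\mathrm{SSR}(k,n).$$
At either end of the regime, the full-sample criterion is at least the subsample criterion. The full-sample SSR is also at least $\mathrm{SSR}(i,n)$. Hence $k$ is $c^{1/2}$-attainable, and Proposition 1 bounds $d(k)$ by a single $O_p(1)$ variable.

Next, let $i\ge k_{j-1}^0$. By (A.5) and Lemma 5(a), $\hat\alpha-\beta_j=o_p(1)$ uniformly. With probability tending to one, the gain is at most
$$C_0T\big(|\hat\alpha-\beta_j|^2+|\hat\gamma-\beta_j|^2\big),$$
so $|\hat\gamma-\beta_j|$ is bounded away from zero. This excludes $n\le k_j^0$, since in that case $\hat\gamma-\beta_j$ would also be uniformly $o_p(1)$. By Lemma 6 and (A.2), $k_j^0-k\ge L$ now implies $\Delta_T(xe;\tau_j^0,L)\ge c$, outside an event of small probability. Assumption A2 completes this case. The case $n\le k_j^0$ is symmetric. ■

**Proof of Proposition 9.** We first prove consistency of $\tilde k_j/T$ and $k_j^*/T$. By Lemma 7(a), it suffices to do so along an arbitrary sequence of realizations with $T\to\infty$ and $\zeta_T\to0$. Pass to a subsequence on which all fitted fractions converge. By continuity of $U$, each limiting sequential fraction is a best addition, for the loss $U$, to the preceding ones.

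Give weight $2h-1$ to a limiting segment with $h\ge1$ true breaks in its interior, and weight zero to a segment with none. The initial total weight is $2m-1$. While the total is positive, Lemma 7(b) shows that the next split falls between the first and last breaks of some segment, endpoints included.

If the split falls on a break, the two new segments have total weight at most $2(h-1)$. Otherwise, both contain breaks and their total weight is $2h-2$. Every step therefore lowers a positive total by at least one. After $2m-1$ steps the total is zero, and every $\tau_j^0$ is among the limiting fractions.

Some subset of $m$ fractions thus has zero limiting loss, and so must the selected subset. Only $\{\tau_1^0,\dots,\tau_m^0\}$ has this property. Hence $\tilde k_j/T\to\tau_j^0$. Put $\tau_0^0=0$ and $\tau_{m+1}^0=1$. The limit of $k_j^*/T$ maximizes $\Gamma(\tau_{j-1}^0,\cdot,\tau_{j+1}^0)$, and equals $\tau_j^0$ by Lemma 7(b). This proves consistency.

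By Lemma 5(a), the coefficients fitted on the two sides of $k_j^*$ converge in probability to $\beta_j$ and $\beta_{j+1}$. Apply Lemma 6 with $l=k_j^0$, using its mirror form when $k_j^*>k_j^0$. Outside an event of arbitrarily small probability, $|k_j^*-k_j^0|\ge L$ implies
$$\Delta_T(xe;\tau_j^0,L)\ge c_0|\beta_{j+1}-\beta_j|/16.$$
Assumption A2 now gives $k_j^*-k_j^0=O_p(1)$. ■
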